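# Computing Comonotonic Risk Measures at the Information Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A coherent comonotonic risk measure on $n$ outcomes is a minimum of linear functions, one for each of the $V$ vertices of a normalized polymatroid. Evaluating it takes at least $\log_2 V$ comparisons. Agrawal, Doko, Burwell, and Petrik recently gave an expected linear-time algorithm for a two-parameter family of these measures that contains CVaR. We give a deterministic algorithm, QuickPolymatroid, that evaluates every coherent comonotonic risk measure with
$$\log_2 V+O\big(\sqrt{n\log V}+n\log\log (r+4)\big)$$
comparisons. Here $r\le n/2$ is the largest number of non-singleton components in a minor of the polymatroid. Every concave distortion risk measure has $r\le1$, whatever the probabilities. Apart from the expectation, each such measure therefore has comparison complexity $\Theta(n+\log V)$ on $n$ outcomes of positive probability. QuickPolymatroid is efficient in comparisons only. We complement it with running-time bounds, which show that a distortion risk measure is computable in linear time for all distributions exactly when its distortion has finitely many affine pieces.

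## 1 Introduction

Risk-averse optimization and learning methods evaluate one risk measure on many random variables. For a coherent comonotonic risk measure, each evaluation minimizes a linear function over a polymatroid (Föllmer and Schied, 2016). The usual method sorts the $n$ outcomes and applies the greedy rule of Edmonds (1970). Agrawal et al. (2026) showed that sorting is unnecessary for their *element-wise-separable* (EWS) polymatroids, which include Conditional-Value-at-Risk (CVaR). Their QuickDivergence algorithm takes expected $O(n)$ time. This raises the question of how much of the sorted order other risk measures need.

In this paper, we answer in terms of the number $V$ of vertices. First, *QuickDistortion* extends the linear-time guarantee to every distortion with finitely many affine pieces, and we prove that it cannot be extended to any other distortion. Second, and this is our main result, *QuickPolymatroid* comes close to the information bound $\log_2V$ on every polymatroid (Theorem 7). It is optimal up to a constant factor for every distortion risk measure and every fixed distribution. The factor tends to one when $\log V/n\to\infty$. The same holds for arbitrary mixtures of distortion risk measures whose distributions have a common support.

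The two algorithms have different guarantees. The bound for QuickDistortion counts all operations. The bound for QuickPolymatroid counts comparisons, and its other work is not polynomial. That work can be done in advance for a fixed risk measure. The result is a very large decision tree, in which an evaluation takes time proportional to $n$ plus the number of comparisons.

Several special cases are known. For uniform probabilities, evaluating a distortion risk measure is essentially multiple selection. Dobkin and Munro (1981) attain the information bound for that problem up to a constant factor and $O(n)$, and Kaligosi et al. (2005) attain it with leading constant one. Lim and Wright (2016) exploit few distinct weights when projecting onto a permutahedron. QuickDistortion is a weighted adaptation of multiple selection. The optimality arguments for multiple selection rely on symmetry among outcomes, which unequal probabilities destroy. Coverage functions give the set maxima problem of Graham et al. (1980). For $n$ sets, it can be solved with $O(n)$ expected comparisons (Goddard et al., 1993) or $O(n\log\log n)$ deterministic comparisons (Miltersen, 2026). Graphic matroids need only linearly many comparisons, by work of Khanna, Putterman, and Song (see Gholami and Hajiaghayi, 2026, section 22.1). We do not improve these bounds for set maxima or graphs. Theorem 7 extends a bound of Miltersen's form to all polymatroids and removes the $\log\log n$ factor whenever $r$ is bounded.

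QuickPolymatroid borrows several ideas. Insertion guided by a count of the remaining possibilities is due to Fredman (1976), and our weight updates resemble those of Littlestone and Warmuth (1994). The choice of the next outcome to examine adapts a rule of Erlebach et al. (2008) for spanning trees with uncertain weights. Growing components up to a size limit appears in Fredman and Tarjan (1987), and counting solutions by degree vectors appears in Graham et al. (1980).

Section 2 gives the background and the lower bounds. Section 3 treats running time for distortions. Section 4 develops QuickPolymatroid and applies it to distortions and their mixtures.

## 2 Preliminaries

*Notation*: The outcomes are $\Omega=\{1,\dots,n\}$, the probability simplex is $\Delta_n$, and $x\in\mathbb R^n$ is a vector of rewards. We write $q(A)=\sum_{i\in A}q_i$, and logarithms have base 2. For an order $\sigma$ of $\Omega$, the set $S_t=\{\sigma(1),\dots,\sigma(t)\}$ is a *prefix*, and $\operatorname{rk}(\sigma(t))=t$. The *true order* sorts $x$ increasingly and breaks ties by index. A *comparison* reveals which of two outcomes comes first in the true order.

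A *capacity* is a monotone submodular function $f\colon2^\Omega\to[0,1]$ with $f(\emptyset)=0$ and $f(\Omega)=1$. The coherent comonotonic risk measures are the functions
$$\rho_f[x]=\min\{x^\top q \mid q\in\Delta_n,\ q(A)\le f(A)\ \ \forall A\subseteq\Omega\}. \tag{1}$$
The *greedy vector* of an order $\sigma$ is defined by $q_{\sigma(t)}=f(S_t)-f(S_{t-1})$. We use the following theorem of Edmonds (1970). The greedy vectors are exactly the vertices of the feasible set in (1). The greedy vector of the true order is a minimizer, and it is the only one when the entries of $x$ are distinct. We denote the number of vertices by $V$.

A *distortion* is a concave non-decreasing function $g\colon[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It may jump at $0$. For $p\in\Delta_n$, the capacity $f(A)=g(p(A))$ defines a *distortion risk measure*. The EWS capacities are those with $g(s)=\min\{c+ms,1\}$ for $s>0$.

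A *minor* of $f$ is defined for disjoint $U,S\subseteq\Omega$ by
$$f_{U,S}(A)=f(U\cup A)-f(U),\qquad A\subseteq S.$$
A set $A\subseteq S$ is a *separator* if $f_{U,S}(A)+f_{U,S}(S\setminus A)=f_{U,S}(S)$. The minimal nonempty separators are the *components* of the minor. The *fragmentation* $r$ of $f$ is the largest number of non-singleton components in any one minor. Clearly $r\le n/2$.

The following facts are standard (Fujishige, 2005). Appendix A includes a proof.

**Lemma 1.** *The components of $f_{U,S}$ partition $S$. If $S\subseteq S'\subseteq\Omega\setminus U$, then each component of $f_{U,S}$ lies in a component of $f_{U,S'}$. Each component of $f_{U,S'}$ that is contained in $S$ is a component of $f_{U,S}$.*

*Running time* counts real arithmetic operations, two-way sign tests, and memory accesses. Evaluating $g$ at a number computed from $p$ also costs one step. The next lower bounds hold even for algorithms designed for one particular $f$. They are proved in Appendix A.

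**Proposition 2.** *Fix a capacity $f$, and consider deterministic algorithms or randomized algorithms that never err.*

1. *Computing $\rho_f[x]$ with arithmetic operations and arbitrary real constants takes at least $\log V$ sign tests in the worst case, in expectation if the algorithm is randomized.*
2. *If $f_{\emptyset,\Omega}$ has a single component, then finding a minimizer in (1) by comparisons takes at least $n-1$ of them.*

## 3 Computing Distortion Risk Measures in Linear Time

QuickDistortion splits the outcomes at the median until $g$ is affine on the probability interval that a subproblem occupies. Concavity lets us test this condition at the midpoint. Outcomes of probability zero receive $q_i=0$, so in this section we assume $p>0$.

> **Algorithm 1: QuickDistortion$(S,s)$**, first called with $S=\Omega$ and $s=0$.
>
> 1. Set $m\gets p(S)$.
> 2. If $|S|=1$ or $2g(s+m/2)=g(s)+g(s+m)$, set $q_i\gets p_i\,(g(s+m)-g(s))/m$ for all $i\in S$ and return.
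> 3. Find the set $L$ of the first $\lfloor|S|/2\rfloor$ outcomes of $S$ in the true order, in $O(|S|)$ time (Blum et al., 1973).
> 4. Call QuickDistortion$(L,s)$ and QuickDistortion$(S\setminus L,\,s+p(L))$.

**Theorem 3.** *Algorithm 1 returns the greedy vector $q$ of the true order. If the level sets of $i\mapsto q_i/p_i$ have sizes $n_1,n_2,\dots$, its running time is $O\big(n+\sum_jn_j\log(n/n_j)\big)$.*

*Proof.* In each call, $S$ is consecutive in the true order and $s$ is the probability of the outcomes before it. A concave function that meets its chord at an interior point is affine on the whole interval. Step 2 therefore assigns the greedy values.

The ratios $q_i/p_i$ are slopes of successive chords of $g$, so their level sets are consecutive. If $|S|\ge2$ and $S$ lies in one level set, then $g$ meets its chord over $[s,s+m]$ at an interior point, and the call stops. Hence each level set meets at most two calls of depth $d$ that reach step 3.

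Such a call has size between $2$ and $\lceil n/2^d\rceil$, and so at most $2n/2^d$. The total size of these calls is at most
$$\sum_j\sum_{d\ge0}\min\{n_j,\,4n/2^d\}=O\Big(\sum_jn_j\big(1+\log(n/n_j)\big)\Big).$$
The calls that stop at step 2 partition $\Omega$ and cost $O(n)$ together. ∎

The following consequence identifies how far a linear-time guarantee can reach.

**Corollary 4.** *Let $g$ be a distortion.*

1. *If $g$ has $k$ maximal affine pieces on $(0,1]$, Algorithm 1 takes $O(n\log(k+1))$ time. For each $n\ge2k+2$, some $p\in\Delta_n$ requires $\frac n2\log k$ sign tests.*
2. *The risk measure is computable in $O(n)$ time for all $n$ and $p$ if and only if $g$ consists of finitely many affine pieces on $(0,1]$.*
3. *For uniform $p$, Algorithm 1 takes $O(n+\log V)$ time.*

*Proof.* With $k$ pieces there are at most $2k$ level sets: one for each piece, one for each interior breakpoint, and one for the first outcome. Concavity of the logarithm gives the upper bound in part 1.

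For the lower bound, choose $0<t_1<\dots<t_k<1$ at which $g$ has distinct derivatives. Let $m=n-k-1$. Take $m$ light outcomes of probability $\delta$, and $k+1$ heavy outcomes with probabilities
$$t_1,\quad t_2-t_1,\quad\dots,\quad t_k-t_{k-1},\quad 1-t_k-m\delta.$$
Keep the heavy outcomes in this order and put each light outcome into any of the $k$ gaps between them. For a light outcome $i$ in gap $j$, the ratio $q_i/\delta$ is a chord slope within $[t_j,t_j+m\delta]$. It tends to $g'(t_j)$ as $\delta\to0$. For small $\delta$, different placements thus give different vertices, so $V\ge k^m$. Proposition 2 completes part 1.

If $g$ does not consist of finitely many affine pieces, its derivative takes infinitely many values. The construction then works for every $k$, which proves part 2.

For uniform $p$, the vertices are the permutations of one vector. Hence
$$\log V=\log\frac{n!}{\prod_jn_j!}\ge\sum_jn_j\log\frac n{n_j}-n\log e,$$
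and part 3 follows from Theorem 3. ∎

EWS distortions have $k\le2$, so part 1 contains the QuickDivergence guarantee, in the worst case rather than in expectation. For non-uniform $p$, the sizes $n_j$ vary from vertex to vertex and the proof of part 3 no longer applies. The next section reaches $O(n+\log V)$ comparisons by a different method.

## 4 Computing Comonotonic Risk Measures with Few Comparisons

In this section, $f$ is an arbitrary capacity. Section 4.1 associates a sequence of groups with each order, and two marks with each outcome. The groups reduce (1) to sorting small sets. Section 4.2 finds the groups by searches aimed at the marks. Section 4.3 bounds the fragmentation of distortion risk measures.

Throughout, let $w=\lceil\log(r+2)\rceil$. A set is *large* if it has more than $w$ elements, and *small* otherwise.

### 4.1 Groups and Marks

Fix an order $\sigma$ with greedy vector $q$. A set $A$ is *tight* if $q(A)=f(A)$. Every prefix of $\sigma$ is tight. By submodularity, unions and intersections of tight sets are tight.

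Write $k\prec i$ if $k\ne i$ and every tight set containing $i$ contains $k$. This is the partial order of the vertex $q$ (Bixby et al., 1985), and $k\prec i$ implies $\operatorname{rk}(k)<\operatorname{rk}(i)$. The smallest tight set containing $i$ consists of $i$ and its predecessors. Thus a set is tight exactly when it is closed under taking predecessors.

Let $G$ be the undirected graph that joins $k$ and $i$ whenever $k\prec i$. Both $\prec$ and $G$ depend only on $q$.

**Lemma 5.** *If $U$ and $U\cup S$ are tight, the components of $f_{U,S}$ are the connected components of the induced graph $G[S]$.*

*Proof.* For $A\subseteq S$ we have $f_{U,S}(A)\ge q(A)$, with equality exactly when $U\cup A$ is tight. Also $f_{U,S}(S)=q(S)$. So $A$ is a separator exactly when $U\cup A$ and $U\cup(S\setminus A)$ are both tight. This holds exactly when no edge joins $A$ to $S\setminus A$. ∎

The *sweep* of $\sigma$ starts with $U=\emptyset$ and runs through $t=1,\dots,n$. Whenever $f_{U,S_t\setminus U}$ has a large component, it declares that component the next *group* and adds it to $U$.

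Let $C_1,\dots,C_J$ be the groups and $\theta_1<\dots<\theta_J$ their times. Put $U_j=C_1\cup\dots\cup C_j$ and $\theta_0=0$. The *trigger* of $C_j$ is $z_j=\sigma(\theta_j)$. The *cells* are:

- the singletons $\{z_j\}$;
- the components of each $f_{U_{j-1},\,C_j\setminus\{z_j\}}$;
- the components of $f_{U_J,\,\Omega\setminus U_J}$, which we call the *final cells*.

**Lemma 6.** *The sweep is well defined and has the following properties.*

1. *Each $U_j$ is tight, and $z_j\in C_j$. Groups and cells are connected in $G$, and cells are small.*
2. *Let $U$ be the union of the groups with time at most $t$. Each component of $G[S_t\setminus U]$ is small and lies in one cell.*
3. *For $j<J$, the least $t$ for which $f_{U_j,S_t\setminus U_j}$ has a large component is $\theta_{j+1}$, and that component is $C_{j+1}$. For $j=J$ there is no such $t$.*
4. *For $j=1,\dots,J$, list the cells of $C_j\setminus\{z_j\}$ and then $z_j$. Append the final cells, and order each cell internally by $\sigma$. All prefixes of this list are tight, so its greedy vector is $q$.*

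*Proof.* Suppose that after step $t-1$ the set $U\subseteq S_{t-1}$ is tight and all components of $G[S_{t-1}\setminus U]$ are small. By Lemma 5, step $t$ examines the components of $G[S_t\setminus U]$. Only the one containing $\sigma(t)$ can be large. Adding it to $U$ preserves closure under predecessors and leaves only small components. This proves the invariant for all $t$.

The set $U_j\setminus\{z_j\}=U_j\cap S_{\theta_j-1}$ is tight. By Lemma 5, the cells other than triggers are the components of the graphs $G[C_j\setminus\{z_j\}]$ and $G[\Omega\setminus U_J]$. The invariant shows that they are small. A component that remains after step $t$ either stays outside all groups or later enters one group as a whole. It cannot contain that group's trigger, which arrives after step $t$. This proves parts 1 and 2.

Part 3 is the definition of the sweep for $t\ge\theta_j$. For $t<\theta_j$, all components are small by Lemma 1, because they are small at $t=\theta_j$.

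For part 4, let $k\prec i$. Each $U_j$ that contains $i$ also contains $k$. If both lie in the same group, or both outside all groups, then either $i$ is the trigger or they lie in the same cell. In every case the list puts $k$ before $i$. ∎

Let $\theta(i)$ be the time of the group containing $i$, or $n+1$ if there is none. Define
$$\lambda(i)=\max\big(\{0\}\cup\{\theta(k)\mid k\prec i,\ \theta(k)<\theta(i)\}\big),$$
$$E_i=\{0,\theta(i)\}\cup\{\lambda(k)\mid k\text{ lies in the cell of }i\}.$$
The two *marks* of $i$ are the largest element of $E_i$ below $\operatorname{rk}(i)$ and the smallest element of $E_i$ that is at least $\operatorname{rk}(i)$. Both exist, since $0<\operatorname{rk}(i)\le\theta(i)$.

The marks of all outcomes form the *mark vector* of $\sigma$. Let $\mathcal M$ be the set of mark vectors of all $n!$ orders. It can be computed from $f$ alone.

### 4.2 QuickPolymatroid

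The algorithm maintains a sorted *chain* of outcomes between two sentinels of ranks $0$ and $n+1$. An outcome outside the chain is *free*. Each free outcome $i$ has a *bracket* $(a_i,b_i)$, a pair of chain elements between which $i$ is known to lie.

Initially outcome 1 is in the chain, and every other outcome is bracketed by the sentinels. When the ends of a bracket become adjacent, its outcome is inserted into the chain. Every bracket therefore has a chain element strictly inside it.

The *low order* is obtained from the chain by placing each free outcome $i$ in the gap just after $a_i$, with ties broken by index. For every chain element $c$,
$$\text{each outcome before }c\text{ in the true order is before }c\text{ in the low order.} \tag{2}$$

> **Algorithm 2: QuickPolymatroid**
>
> Set $U\gets\emptyset$ and repeat steps 1–4.
>
> 1. Find the shortest prefix $T$ of the low order such that $f_{U,T\setminus U}$ has a large component $C$. If there is none, go to step 5.
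> 2. Let $z$ be the last outcome of $T$. Call a free $i\in C$ *loose* if $b_i$ comes after $z$ in the low order.
> 3. If no outcome is loose, record the group $C$ with trigger $z$, and set $U\gets U\cup C$.
> 4. Otherwise, call Probe$(i)$ for a loose $i$ whose $b_i$ is last in the chain.
> 5. Compute the cells from the recorded groups and triggers. Sort each cell, and return the greedy vector of the list in Lemma 6(4).

By Lemma 1, the component $C$ in step 1 contains $z$ and is therefore unique.

Probe narrows a bracket so as to exclude a mark. Neither the marks nor the ranks of the chain elements are known, so it keeps weighted guesses of both.

Store the chain in a binary search tree, adding each new outcome as a leaf without rebalancing. A *hypothesis* consists of a vector in $\mathcal M$ and a binary tree shape with $n$ nodes. There are at most $4^n|\mathcal M|$ hypotheses, and each starts with weight 1.

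A hypothesis *fits* if every left-right path from the root of the current search tree also exists in its shape. It then assigns each chain element a *presumed rank*, namely the in-order position of the corresponding node in the shape. The sentinels keep ranks $0$ and $n+1$. Presumed ranks increase along the chain and are not changed by later insertions.

A mark of a free outcome $i$ is *open* if it lies strictly between the presumed ranks of $a_i$ and $b_i$. An open mark has a *position* inside the bracket, which is either a chain element or a gap between adjacent chain elements. Positions are linearly ordered.

Let $\ell=2+\lfloor\sqrt{(\log V)/n}\rfloor$.

> **Algorithm 3: Probe$(i)$**
>
> 1. Set to zero the weight of each hypothesis that does not fit or has no open mark of $i$. Let $\Phi$ be the remaining total weight.
> 2. Each remaining hypothesis selects its smallest open mark of $i$ and places its weight at that mark's position.
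> 3. For $s=1,\dots,2^\ell-1$, find the first position at which the cumulative weight reaches $s\Phi/2^\ell$. If it is a chain element, make it a pivot. If it is a gap, make both ends pivots. Discard $a_i$ and $b_i$ from the pivots.
> 4. Locate $i$ among the pivots by binary search and update its bracket.
> 5. If the new ends are adjacent, insert $i$ into the chain. Otherwise, multiply by $2^{-\ell}$ the weight of each hypothesis whose selected mark is no longer open.

To make the procedure defined in every state, use any chain element inside the bracket as the only pivot when $\Phi=0$. The analysis shows that this case does not occur.

Our main result is the following.

**Theorem 7.** *For every capacity $f$ and every $x\in\mathbb R^n$, Algorithm 2 returns a minimizer in (1) after at most*
$$\log V+O\big(\sqrt{n\log V}+n\log\log(r+4)\big)$$
*comparisons. The implied constant is absolute.*

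The proof uses three lemmas. The first shows that the marks carry little information beyond the vertex.

**Lemma 8.** $|\mathcal M|\le V\cdot2^{10n}(w+1)^n$.

*Proof.* Fix a vertex $q$. We count the mark vectors of orders with greedy vector $q$.

Call a partition of $\Omega$ *admissible* if its parts are connected in $G$ and can be listed so that every initial union is tight. We claim that there are at most $16^n$ admissible partitions.

Choose a spanning tree in each part, and direct each edge from $k$ to $i$ when $k\prec i$. Let $d^+$ and $d^-$ be the vectors of out-degrees and in-degrees. Each has sum at most $n$, so each has at most $\binom{2n}{n}\le4^n$ possible values. No edge enters a tight set $A$. Hence $d^+(A)-d^-(A)$ counts the edges leaving $A$, and it vanishes exactly when $A$ is a union of parts. By admissibility, two outcomes lie in different parts exactly when some tight $A$ with $d^+(A)=d^-(A)$ contains just one of them. The degree vectors thus determine the partition, which proves the claim.

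By Lemma 6, the cells form an admissible partition. So do the groups together with the final cells, and the groups are the large parts of this second partition. There are at most $2^{8n}$ choices for the two partitions.

Next we count the possible orders of the groups. Given $C_1,\dots,C_j$, the next group must be a remaining group $C$ for which $U_j\cup C$ is tight. No edge joins two such candidates, and their union with $U_j$ is tight. By Lemma 5, the candidates are components of a single minor. They are not singletons, so there are at most $r\le2^w$ of them. Since $J\le n/w$, there are at most $2^n$ orders.

There are at most $2^n$ choices for the set of times $\{\theta_1,\dots,\theta_J\}$. The data chosen so far determine $\theta$, $\lambda$, and all sets $E_i$. Finally, the marks of $i$ are consecutive elements of $E_i$, and $|E_i|\le w+2$. This leaves at most $w+1$ choices for each outcome. ∎

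The second lemma shows that Algorithm 2 reproduces the sweep of the true order, and that it probes only brackets containing a true mark.

**Lemma 9.** *Let $\sigma$ be the true order. Suppose that the groups recorded before an iteration are $C_1,\dots,C_j$.*

1. *If step 1 finds no prefix, then $j=J$.*
2. *If no outcome is loose, then $C=C_{j+1}$ and $z=z_{j+1}$.*
3. *If $i$ is probed, then one of its marks lies strictly between $\operatorname{rk}(a_i)$ and $\operatorname{rk}(b_i)$.*

*Proof.* Lemmas 1 and 6(3) show that step 1 finds a prefix exactly when $j<J$. This gives part 1. In the remaining cases, the minimality of $T$ and Lemma 1 give
$$S_t\subseteq T\setminus\{z\}\quad\Longrightarrow\quad t<\theta_{j+1}. \tag{3}$$

For part 2, note that $z$ is in the chain, since it would be loose if it were free. Every other outcome $k\in C$ precedes $z$ in the true order. If $k$ is in the chain, this follows from $k\in T$. If $k$ is free, it follows because $b_k$ is at or before $z$.

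Put $t=\operatorname{rk}(z)$. Using (2), we obtain $C\subseteq S_t\subseteq T$ and $S_{t-1}\subseteq T\setminus\{z\}$. By Lemma 1, $C$ is a component of $f_{U_j,S_t\setminus U_j}$. Now (3) and Lemma 6(3) give $t=\theta_{j+1}$ and $C=C_{j+1}$.

For part 3, let $t$ be the largest rank in $C$. We first show that
$$\operatorname{rk}(a_i)<\theta_{j+1}\le t<\operatorname{rk}(b_i). \tag{4}$$
The element $a_i$ precedes $z$ in the low order, so (2) and (3) give the first inequality. The set $C$ is a single component of $f_{U_j,C}$, by Lemma 1. It therefore lies in a component of $f_{U_j,S_t\setminus U_j}$, and Lemma 6(3) gives the second inequality. Chain elements of $C$ are at or before $z$, and hence before $b_i$. Each free $k\in C$ has $b_k$ at or before $b_i$, by the choice of $i$. This gives the third inequality.

We next show that $E_i$ meets the interval $[\theta_{j+1},t]$. If $\theta(i)\le t$, then $\theta(i)$ lies in this interval, because $i\notin U_j$.

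Suppose instead that $\theta(i)>t$. Let $U'$ be the union of the groups with time at most $t$, and let $K$ be the component of $G[S_t\setminus U']$ containing $i$. By Lemma 6(2), $K$ is small and lies in the cell of $i$. By (4), we have $U_j\subseteq S_t$. Lemma 5 then shows that the component of $i$ in $G[S_t\setminus U_j]$ contains the large set $C$. Some edge must therefore join an outcome $k\in K$ to an outcome $k'\in U'\setminus U_j$.

Since $U'$ is closed under predecessors, $k'\prec k$. Also $\theta_{j+1}\le\theta(k')\le t<\theta(k)$, so $\lambda(k)\ge\theta_{j+1}$. On the other hand, every predecessor of $k$ lies in $S_t$, and hence in $U'$ or in $K$. Those in $K$ have the same value of $\theta$ as $k$. Thus $\lambda(k)\le t$, and $\lambda(k)\in E_i$ is the required element.

By (4), the open interval $(\operatorname{rk}(a_i),\operatorname{rk}(b_i))$ contains an element of $E_i$. It also contains $\operatorname{rk}(i)$, so it contains one of the two marks of $i$. ∎

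The third lemma measures the progress of a probe.

**Lemma 10.** *A probe makes between $1$ and $\ell+1$ comparisons. It either inserts its outcome into the chain or leaves at most a $2^{1-\ell}$ fraction of the total weight.*

*Proof.* The case $\Phi=0$ is immediate. Otherwise there is at least one pivot, because the bracket is not a single gap. There are at most $2^{\ell+1}-2$ pivots, so $\ell+1$ comparisons suffice.

Suppose that a position found in step 3 lies inside the new bracket. It cannot be a chain element, since that element would be a pivot. It is therefore a gap whose ends are pivots or ends of the old bracket. The new bracket then equals this gap, and $i$ is inserted.

If $i$ is not inserted, no position found in step 3 lies inside the new bracket. The positions inside it are consecutive, so they carry weight at most $\Phi/2^\ell$. All other weight is multiplied by $2^{-\ell}$. The new total is at most $2\Phi/2^\ell$. ∎

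*Proof of Theorem 7.* Each probe compares a pair that has not been compared before, and each recorded group enlarges $U$. The algorithm therefore terminates, regardless of the weights. Induction with Lemma 9 shows that it records exactly the groups and triggers of the true order. Its output is correct by Lemma 6(4).

For the analysis, take the search tree at the end of the run and insert all remaining free outcomes according to the true order. Let $h^*$ be the hypothesis consisting of the resulting shape and the true mark vector. It fits throughout the run, and its presumed ranks are the true ranks. By Lemma 9(3), its weight is never set to zero.

Brackets only shrink, so a mark that stops being open never becomes open again. The weight of $h^*$ is thus reduced at most twice for each outcome. It always remains at least $2^{-2n\ell}$.

Let $N$ be the number of probes that make no insertion. Lemma 10 gives
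$$2^{-2n\ell}\le4^n|\mathcal M|\,2^{-(\ell-1)N},
\qquad\text{so}\qquad
N\le\frac{\log|\mathcal M|+2n+2n\ell}{\ell-1}.$$
There are at most $n$ other probes, and sorting the cells takes $O(n\log(w+1))$ comparisons. By Lemma 8 and $\ell\ge2$, the total is at most
$$(\ell+1)(N+n)+O(n\log(w+1))\le\Big(1+\frac2{\ell-1}\Big)\log V+O\big(n\ell+n\log(w+1)\big).$$
Substituting the values of $\ell$ and $w$ proves the theorem. ∎

### 4.3 Solving Distortions and Their Mixtures Optimally

A *mixture* of $k$ distortion risk measures has the capacity
$$f(A)=\sum_{j=1}^kc_j\,g_j\big(p^{(j)}(A)\big),\qquad c_j>0,\quad\sum_jc_j=1.$$
The distributions $p^{(j)}$ may differ, as they do when risk is averaged over several candidate models.

**Proposition 11.** *A mixture of $k$ distortion risk measures has $r\le k$. If its distributions have a common support, then $r\le1$.*

*Proof.* Consider one term, with distortion $g$ and distribution $p$. Its minor on $(U,S)$ is $A\mapsto h(p(A))$, where $h(s)=g(p(U)+s)-g(p(U))$ is concave and $h(0)=0$. Outcomes of probability zero are singleton components.

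Put $m=p(S)$, and suppose that some separator has probability $s\in(0,m)$. Concavity gives
$$h(s)\ge\frac sm\,h(m),\qquad h(m-s)\ge\frac{m-s}m\,h(m).$$
The separator identity forces equality in both. Hence $h$ is linear on $[0,m]$, and all components are singletons. The only possible non-singleton component is therefore $S\cap\operatorname{supp}p$.

By submodularity, a set is a separator of a minor of the mixture exactly when it is a separator of the corresponding minor of every term. Each non-singleton component for the mixture must then contain a non-singleton component for some term, which is one of the sets $S\cap\operatorname{supp}p^{(j)}$. Components are disjoint, so both bounds follow. ∎

**Corollary 12.** *Let $n\ge2$, let $g$ be any distortion other than the identity, and let $p>0$. The least worst-case number $D$ of comparisons needed to find a minimizer in (1) satisfies*
$$\max\{n-1,\ \log V\}\;\le\;D\;\le\;\log V+O\big(n+\sqrt{n\log V}\big).$$
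*In particular, $D=\Theta(n+\log V)$ with constants independent of $g$ and $p$, and $D=(1+o(1))\log V$ when $\log V/n\to\infty$. The upper bound is deterministic, and the lower bound also holds for the expected cost of randomized algorithms that never err. The same conclusions hold for every mixture with positive distributions and at least one non-identity distortion.*

*Proof.* The upper bound follows from Theorem 7 and Proposition 11. The proof of Proposition 11, applied with $U=\emptyset$ and $S=\Omega$, shows that $f$ has a single component. A minimizer gives the value $\rho_f[x]$ without further tests, so both parts of Proposition 2 apply. ∎

For mixtures with arbitrary supports, Theorem 7 gives $O(\log V+n\log\log(k+4))$ comparisons.

## 5 Conclusion

We determined the comparison complexity of every distortion risk measure on every finite probability space, up to an absolute constant factor. We also identified the distortions that admit linear running time for all distributions. For a general coherent comonotonic risk measure, our bound has an additional term $O(n\log\log(r+4))$, and we do not know whether its dependence on $r$ is necessary. It also remains open whether the bound of Corollary 12 can be attained with polynomial preprocessing. Our methods do not cover non-comonotonic measures such as the entropic value-at-risk and expectiles.

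## A Supplemental Results for Section 2

*Proof of Lemma 1.* Write $h(B)=f(U\cup B)-f(U)$, and let $A$ be a separator on $S$. For $B\subseteq S$, put $B_1=B\cap A$ and $B_2=B\setminus A$. Submodularity gives
$$h(B)-h(B_1)\ge h(A\cup B_2)-h(A),$$
$$h(A\cup B_2)-h(B_2)\ge h(S)-h(S\setminus A)=h(A).$$
Thus $h(B)\ge h(B_1)+h(B_2)$, and submodularity gives the reverse inequality. So $A$ is a separator exactly when
$$h(B)=h(B\cap A)+h(B\setminus A)\qquad\text{for all }B\subseteq S. \tag{5}$$
Separators are closed under complements. Applying (5) twice shows that they are also closed under intersections. The components therefore partition $S$.

By (5), the intersection of $S$ with a separator on $S'$ is a separator on $S$. Each component on $S$ thus lies in a component on $S'$.

Finally, let $C\subseteq S$ be a component on $S'$. It is a separator on $S$. If a nonempty $A\subsetneq C$ were also a separator on $S$, then
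$$h(S')=h(A)+h(C\setminus A)+h(S'\setminus C)\ge h(A)+h(S'\setminus A)\ge h(S').$$
This would make $A$ a separator on $S'$, contradicting the minimality of $C$. ∎

*Proof of Proposition 2.* For part 1, choose a vertex $q$ uniformly at random. Draw $x$ from a density supported on the vectors that increase strictly along an order with greedy vector $q$. Then $\rho_f[x]=q^\top x$.

Fix the algorithm's random choices. It becomes a binary tree of sign tests, and each leaf outputs a rational function of $x$. This function is identical to at most one of the $V$ linear forms. It agrees with each of the others only on a null set. Since the output is always correct, each leaf is reached with probability at most $1/V$. The leaf distribution therefore has entropy at least $\log V$, and Kraft's inequality shows that the expected depth is at least $\log V$. Averaging over the random choices proves part 1.

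For part 2, run the algorithm on an $x$ with distinct entries. If it makes fewer than $n-1$ comparisons, then some nonempty $A\subsetneq\Omega$ is never compared with its complement. Shifting all entries in $A$ far down, or far up, changes no answer. The output must be the unique minimizer for both shifted inputs. Both $A$ and $\Omega\setminus A$ are then tight for it, so $f(A)+f(\Omega\setminus A)=f(\Omega)$. This contradicts the assumption that there is a single component. ∎
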